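\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\title[Optimally robust SVMs]{Optimally robust support vector machines in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study linear classification when an adversary adds arbitrary points to the training set. The clean data are only assumed to have second-moment matrix at most the identity and to be separable with margin $1/\sqrt K$. With $\rho$ outliers per clean point, minimizing the 0-1 loss misclassifies at most a fraction $\rho$ of the clean points, but is intractable. We determine exactly what can be achieved in polynomial time. For all $K>1$ and $\rho>0$, unless $\mathrm{NP}=\mathrm{RP}$, the best expected error that can be guaranteed with a randomized linear classifier is
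\[
\min\Big\{\tfrac12,\;\tfrac14\Big(\rho+\sqrt{\rho^2+4\rho(K-1)}\Big)\Big\}.
\]
In particular, the best tractable methods break down when the proportion of outliers reaches $1/(K+1)$. The optimum is attained by a min-max estimator built on the conic relaxation of Cepeda, G\'omez and Han, and their original estimator, with a random intercept, comes within $\rho/2$ of it. The same lower bound holds for arbitrary classifiers learned by statistical queries whose precision corresponds to a subquadratic number of samples.

\noindent\textbf{Keywords}. Support vector machine, outliers, breakdown point, conic optimization, hardness of approximation.
\end{abstract}

\section{Introduction}

Let $\{(\bm{x_i},y_i)\}_{i=1}^n\subseteq\R^p\times\{-1,1\}$ be a training set, and write $\bm{a_i}=y_i\bm{x_i}$. The support vector machine (SVM) \cite{cortes} seeks a short vector $\bm w$ that satisfies most of the margin constraints $\bm{a_i^\top w}\ge1$. Counting the violated constraints, that is, using the 0-1 loss, gives a robust estimator and an NP-hard training problem. Using the hinge loss gives a convex problem whose solution can be ruined by one outlier. Cepeda, G\'omez and Han \cite{cgh} propose a semidefinite program (SDP) that relaxes the 0-1 loss, and their experiments indicate that it is much less affected by outliers. Their work leaves two questions open. Is this estimator provably robust? And how much of the robustness of the 0-1 loss can \emph{any} tractable method retain?

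We answer both questions in the following model. Given $K>1$ and $\rho>0$, call a set $G\subseteq[n]$ \emph{clean} if
\begin{subequations}\label{eq:clean}
\begin{align}
&n-|G|\le\rho|G|,\label{eq:cleanCount}\\
&\textstyle\sum_{i\in G}\bm{x_ix_i^\top}\preceq|G|\bm I,\label{eq:cleanMoment}\\
&\bm{a_i^\top w^*}\ge1\quad\forall i\in G,\quad\text{for some $\bm{w^*}$ with }\|\bm{w^*}\|_2^2\le K.\label{eq:cleanMargin}
\end{align}
\end{subequations}
The learner knows $K$ and $\rho$, does not know $G$, and is evaluated by its misclassification rate on $G$. The features and labels of the remaining points are arbitrary, as with malicious noise \cite{kearnsli}. The margin $1/\sqrt K$ is measured against the second moment of the clean data, not against its radius. Thus $K$ can stay bounded as the dimension grows, and the clean data may be heavy-tailed.

Since $\bm{w^*}$ violates at most $\rho|G|$ constraints, so does a minimizer of the 0-1 loss. Its error on $G$ is therefore at most $\rho$, whatever the value of $K$. We show that the best guarantee available in polynomial time is $h/2$, where
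\begin{equation}\label{eq:h}
h=h(K,\rho):=\min\bigg\{1,\;\frac{\rho+\sqrt{\rho^2+4\rho(K-1)}}{2}\bigg\}.
\end{equation}
For small $\rho$ this error is about $\frac12\sqrt{(K-1)\rho}$, so tractability costs a square root. It equals $1/2$, the error of a coin flip, precisely when $\rho\ge1/K$, that is, when outliers may form a proportion $1/(K+1)$ of the data. For example, if $K=4$ and $1\%$ of the points are outliers, then the 0-1 loss guarantees an error of about $1\%$, while the best tractable guarantee is about $9\%$.

\subsection*{Outliers, convexification and hardness}
Semidefinite relaxations of robust SVMs go back to Xu, Crammer and Schuurmans \cite{xu}. The relaxation in \cite{cgh} convexifies one observation at a time, and Choi et al.\ \cite{choi} strengthen it using several observations. Neither of the last two papers bounds the error of the resulting classifier.

In learning theory, guarantees that assume only a margin depend on the radius of the data \cite{long}. Stronger guarantees, based on spectral outlier removal, are known for log-concave data \cite{kls,abl}. Talwar \cite{talwar} and Shen \cite{shen} combine a margin with mixtures of log-concave distributions, and Shen obtains arbitrarily small error for noise rates up to $2^{-32}$. Under \eqref{eq:clean} alone, the best guarantee we know of comes from applying a robust optimization method such as Sever \cite{sever} to the hinge loss. It is $O(\sqrt{K\rho})$ with an unspecified constant, and we know of no result showing that the square root is needed. The benefit of randomized classifiers under malicious noise was observed in \cite{cesa}. Optimal error rates under contamination were recently approached through online convex optimization in \cite{kstv}, where the target is the information-theoretic limit.

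On the negative side, it is NP-hard to find an accurate hyperplane even for almost separable data \cite{gr,fgrw}, and hardness persists under a margin condition \cite{dkm}. These results do not give the error attainable for given $K$ and $\rho$. Our reduction adapts the folding technique of \cite{grsw,bri}, and our statistical query bound adapts the hidden-direction technique of \cite{dks}.

\subsection*{Contributions and outline}
We prove that: \textit{(i)} the estimator of \cite{cgh}, with a random intercept, has error at most $(h+\rho)/2$; \textit{(ii)} a new min-max estimator has error at most $h/2$; \textit{(iii)} no polynomial-time method that returns a linear classifier does better, unless $\mathrm{NP}=\mathrm{RP}$; and \textit{(iv)} nonlinear classifiers do not help statistical query algorithms that work at the precision of $p^{2-\Omega(1)}$ samples, whereas $O(p\log p)$ samples suffice for \textit{(ii)}. In particular, no tractable strengthening of the relaxation can improve the worst-case error in \textit{(ii)}.

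In \S\ref{sec:conic} we review and analyze the conic relaxation. In \S\ref{sec:optimal} we derive the optimal estimator, and in \S\ref{sec:implementation} we show how to compute it. The lower bounds are in \S\ref{sec:lower}.

\subsection*{Notation}
Vectors and matrices are set in bold. We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$, and $\preceq$ is the semidefinite order. The linear classifier $(\bm w,b)$ predicts $1$ if $\bm{x^\top w}+b\ge0$ and $-1$ otherwise. We let $\err_S(\bm w,b)$ be the fraction of the points in $S\subseteq[n]$ that it misclassifies, and we denote the average hinge loss on $S$ by
\[
H_S(\bm w):=\frac1{|S|}\sum_{i\in S}(1-\bm{a_i^\top w})_+.
\]

\section{The conic relaxation and hinge loss}\label{sec:conic}

Let $\mathcal C$ be the set of triples $(\bm w,\bm W,\bm z)$ such that $\bm W\succeq\bm{ww^\top}$, $\bm z\in[0,1]^n$ and
\begin{equation}\label{eq:cone}
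z_i\big(\bm{a_i^\top Wa_i}-2\bm{a_i^\top w}+1\big)\ge(1-\bm{a_i^\top w})_+^2\qquad\forall i\in[n].
\end{equation}
These are rotated cone constraints, so $\mathcal C$ is convex and SDP-representable. It contains $(\bm w,\bm{ww^\top},\bm z)$ whenever $\bm z$ is binary and $z_i=1$ for every $i$ with $\bm{a_i^\top w}<1$. If $\bm w$ and $\bm W$ are the first two moments of a random weight vector, and $z_i$ is the probability that this vector violates constraint $i$, then \eqref{eq:cone} is Cantelli's inequality.

In its cardinality-constrained form, the estimator of \cite{cgh} solves
\begin{equation}\label{eq:conic}
\min\Big\{\trace(\bm W):\;(\bm w,\bm W,\bm z)\in\mathcal C,\;\sum_{i=1}^nz_i\le k\Big\}.
\end{equation}
The formulation in \cite{cgh} has a further term for points with $\bm{a_i^\top w}>1$. That term does not restrict $(\bm w,\bm W)$, as one may take $z_i=0$ for these points.

\subsection*{The role of the hinge loss}
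If $b$ is uniform on $[-1,1]$, then $(\bm w,b)$ misclassifies point $i$ with probability $\min\{1,(1-\bm{a_i^\top w})_+/2\}$. Hence
\begin{equation}\label{eq:round}
\E_b\,\err_S(\bm w,b)\le H_S(\bm w)/2,
\end{equation}
and it suffices to make the hinge loss small on the clean points. Minimizing it over \emph{all} points does not achieve this. For instance, let $p=1$, $a_1=\dots=a_{n-1}=1$ and $a_n=-n$. For every $\lambda>0$, the convex function $w^2+\lambda\sum_i(1-a_iw)_+$ has a positive derivative at zero. Its minimizer is negative and misclassifies the first $n-1$ points.

\subsection*{Robustness of the conic estimator}
In contrast, \eqref{eq:conic} controls the hinge loss on every subset of the data in terms of the second moment of that subset alone.

\begin{proposition}\label{prop:conic}
Suppose that $\bm{w^*}$ violates at most $k$ margin constraints, and let $(\bm w,\bm W,\bm z)$ be optimal for \eqref{eq:conic}. Given a nonempty $S\subseteq[n]$, let $\kappa=k/|S|$ and $K_S=\|\bm{w^*}\|_2^2\,\lambda_{\max}\big(\frac1{|S|}\sum_{i\in S}\bm{x_ix_i^\top}\big)$. Then
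\[
H_S(\bm w)\le\kappa+\sqrt{\kappa^2+\kappa(K_S-1)}.
\]
\end{proposition}
\begin{proof}
By optimality, $\trace(\bm W)\le\|\bm{w^*}\|_2^2$, so $\sum_{i\in S}\bm{a_i^\top Wa_i}\le K_S|S|$. From \eqref{eq:cone} and the Cauchy--Schwarz inequality,
\begin{align*}
H_S(\bm w)^2&\le\frac{\sum_{i\in S}z_i}{|S|}\cdot\frac{\sum_{i\in S}\big(\bm{a_i^\top Wa_i}-1+2(1-\bm{a_i^\top w})\big)}{|S|}\\
&\le\kappa\big(K_S-1+2H_S(\bm w)\big).
\end{align*}
Solving this quadratic inequality gives the claim.
\end{proof}

Now take $k=\rho n/(1+\rho)$ and let $S=G$ be clean. Then $\kappa\le\rho$ and $K_S\le K$. Thus, for $\rho<1/K$,
\[
H_G(\bm w)\le\rho+\sqrt{\rho^2+\rho(K-1)}\le h+\rho,
\]
and by \eqref{eq:round} the expected error is at most $(h+\rho)/2$. (For $\rho\ge1/K$, the choice $\bm w=\bm0$ already has error $h/2$.) Note that \eqref{eq:conic} needs neither $K$ nor the scale of the data, and that Proposition~\ref{prop:conic} also covers sets $S$ that are not separable.

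\section{Optimal classifiers via convexification}\label{sec:optimal}

To remove the excess error, we use the relaxation differently. Instead of selecting one of its points, we regard it as an outer approximation of the family of all clean sets, and we train against the worst member. Let $Z$ be the set of vectors $\bm z$ for which there exist $\bm w$ and $\bm W$ with
\begin{subequations}\label{eq:Z}
\begin{align}
&(\bm w,\bm W,\bm z)\in\mathcal C,\qquad\trace(\bm W)\le K,\label{eq:Zcone}\\
&\sum_{i=1}^nz_i\le\rho\sum_{i=1}^n(1-z_i),\label{eq:Zcount}\\
&\sum_{i=1}^n(1-z_i)\bm{x_ix_i^\top}\preceq\sum_{i=1}^n(1-z_i)\bm I.\label{eq:Zmoment}
\end{align}
\end{subequations}
Constraint \eqref{eq:Zmoment} is a form of the soft outlier removal of \cite{abl}. The set $Z$ is convex and compact. If $G$ is clean, then the indicator vector of $[n]\setminus G$ belongs to $Z$, with $\bm w=\bm{w^*}$ and $\bm W=\bm{w^*}\bm{w^*}^{\top}$. The estimator we propose is an optimal solution $\bm{\hat u}$ of
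\begin{equation}\label{eq:minmax}
\min_{\|\bm u\|_2\le2\sqrt K}\;\max_{\bm z\in Z}\;\phi(\bm u,\bm z),\qquad
\phi(\bm u,\bm z):=\frac1n\sum_{i=1}^n(1-z_i)\Big((1-\bm{a_i^\top u})_+-h\Big).
\end{equation}

\subsection{Derivation of the guarantee}

\begin{theorem}\label{theo:upper}
For every clean set $G$ we have $H_G(\bm{\hat u})\le h$. Consequently, if $b$ is uniform on $[-1,1]$, then
\[
\E_b\,\err_G(\bm{\hat u},b)\le h/2.
\]
\end{theorem}

The proof rests on a valid inequality for a single observation. Below, $m$ stands for $\bm{a_i^\top w}$ and $q$ for $\bm{a_i^\top Wa_i}$.

\begin{lemma}\label{lem:valid}
Let $A\ge1$. If $z\in[0,1]$, $q\ge m^2$ and $z(q-2m+1)\ge(1-m)_+^2$, then
\begin{equation}\label{eq:valid}
(1-z)(2A-1-2Am)_+\le(1-z)(q-1)+A^2z.
\end{equation}
\end{lemma}
\begin{proof}
Let $d=1-m$, so that the left-hand side equals $(1-z)(2Ad-1)_+$.

\noindent$\bullet$ \emph{Case 1: $d\le0$.} The left-hand side vanishes, and the right-hand side is nonnegative since $q\ge m^2\ge1$.

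\noindent$\bullet$ \emph{Case 2: $d>0$.} Then $z>0$ and $q-1\ge d^2/z-2d$. Using the identity $1/z=1+(1-z)/z$ and then the inequality of arithmetic and geometric means, we obtain
\begin{align*}
(1-z)(q-1)+A^2z&\ge(1-z)(d^2-2d)+\frac{(1-z)^2d^2}{z}+A^2z\\
&\ge(1-z)\big(d^2-2d+2Ad\big).
\end{align*}
The last factor is nonnegative because $A\ge1$. It also equals $(d-1)^2+(2Ad-1)$, so it is at least $(2Ad-1)_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
We first show that for each $\bm z\in Z$ there is a $\bm u$ with $\|\bm u\|_2\le2\sqrt K$ and $\phi(\bm u,\bm z)\le0$. If $h=1$, take $\bm u=\bm0$. Otherwise $h^2=\rho h+\rho(K-1)$, so that $A:=h/\rho$ satisfies $A\ge1$ and
\begin{equation}\label{eq:identity}
K-1+A^2\rho=(A-1)h+Ah=(2A-1)h.
\end{equation}
Let $(\bm w,\bm W,\bm z)$ satisfy \eqref{eq:Z}, and set
\[
\bm u=\frac{2A}{2A-1}\bm w,\qquad T=\sum_{i=1}^n(1-z_i).
\]
Since $\|\bm w\|_2^2\le\trace(\bm W)\le K$, we have $\|\bm u\|_2\le2\sqrt K$. Taking the inner product of \eqref{eq:Zmoment} with $\bm W\succeq0$ gives $\sum_i(1-z_i)\bm{a_i^\top Wa_i}\le KT$. We now add inequalities \eqref{eq:valid} over all observations, and use \eqref{eq:Zcount} and \eqref{eq:identity}:
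\[
(2A-1)\sum_{i=1}^n(1-z_i)(1-\bm{a_i^\top u})_+\le(K-1)T+A^2\rho T=(2A-1)hT.
\]
Hence $\phi(\bm u,\bm z)\le0$.

The function $\phi$ is continuous, convex in $\bm u$ and affine in $\bm z$, and both domains are convex and compact. By the minimax theorem \cite{sion}, the optimal value of \eqref{eq:minmax} is at most zero. In particular $\phi(\bm{\hat u},\bm z)\le0$ when $\bm z$ is the indicator vector of $[n]\setminus G$, which says that $H_G(\bm{\hat u})\le h$. The second statement follows from \eqref{eq:round}.
\end{proof}

\subsection{Interpretation of the bound}\label{sec:interpretation}

Inequality \eqref{eq:valid} is tight at $(m,q,z)=(1,1,0)$ and at $(m,q,z)=(0,A,1/(A+1))$. The first point describes an \emph{easy} observation, which lies on the margin. The second describes a \emph{hard} observation, whose margin behaves like the random variable
\begin{equation}\label{eq:xi}
\xi=\begin{cases}1&\text{with probability }A/(A+1),\\-A&\text{with probability }1/(A+1),\end{cases}
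\qquad\E\xi=0,\quad\E\xi^2=A.
\end{equation}
Among hard observations, each outlier cancels the mean of $A$ clean points. Making a fraction $\mu$ of the clean points hard therefore takes $\mu/A$ outliers per clean point and, as we will see, a separator of squared norm $1-\mu+\mu A$. The largest $\mu$ allowed by the budgets $\rho$ and $K$ is $h$. In \S\ref{sec:lower} we show that an efficient method can be forced to misclassify half of the hard points.

\section{Implementation via conic optimization}\label{sec:implementation}

For fixed $\bm u$, the inner problem of \eqref{eq:minmax} is an SDP with $n$ rotated cones and two semidefinite cones, of orders $p+1$ and $p$. Its size is thus comparable to that of \eqref{eq:conic}.

\begin{proposition}\label{prop:time}
Fix $K$, $\rho$ and $\varepsilon>0$. Given rational data, one can compute in polynomial time a vector $\bm u$ such that $H_G(\bm u)\le h+\varepsilon$ for every clean set $G$. The number of SDPs solved is $O(K/\varepsilon^2)$.
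\end{proposition}
\begin{proof}
We may assume that a clean set exists and that $h<1$, so $\rho<1$. By \eqref{eq:Zmoment} and the Cauchy--Schwarz inequality, $\phi(\cdot,\bm z)$ is $1$-Lipschitz for each $\bm z\in Z$. Let $\Phi(\bm u)=\max_{\bm z\in Z}\phi(\bm u,\bm z)$. A $\delta$-optimal $\bm z$ yields a $\delta$-subgradient of $\Phi$ of norm at most one. The projected subgradient method therefore finds $\bm u$ with $\Phi(\bm u)\le2\delta$ in $O(K/\delta^2)$ iterations. Then $H_G(\bm u)\le h+2\delta n/|G|\le h+4\delta$.

It remains to check that each SDP can be solved in polynomial time. Discard the points with $\bm{x_i}=\bm0$, which are never clean. Shrink the features and increase $K$ and $\rho$ slightly, so that every clean set satisfies \eqref{eq:clean} strictly. By continuity, this changes $h$ by as little as we wish. Take $\bm w=\bm{w^*}$ and $\bm W=\bm{ww^\top}+\theta\bm I$, with $z_i=\theta'$ on $G$ and $z_i=1-\theta'$ elsewhere. For suitable $0<\theta'\ll\theta$ of polynomial bit length, all constraints in \eqref{eq:Z} hold strictly, and the feasible region contains a ball whose radius has polynomial bit length. The region is also bounded, so the ellipsoid method \cite{gls} returns a feasible $\delta$-optimal point in polynomial time.
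\end{proof}

The guarantee extends out of sample. Call a distribution $P$ of $(\bm x,y)$ \emph{admissible} if $\E_P\,\bm{xx^\top}\preceq\bm I$ and $y\bm{x^\top w^*}\ge1$ almost surely for some $\bm{w^*}$ with $\|\bm{w^*}\|_2^2\le K$. The next result is proved in Appendix~\ref{sec:sample}.

\begin{corollary}\label{cor:sample}
For all $K$, $\rho$ and $\varepsilon>0$ there is a constant $C$ with the following property. Suppose that $N\ge Cp\log(2p)$ points are drawn independently from an admissible $P$, and that an adversary inspects them and adds at most $\rho N$ points. Then one can compute in polynomial time a random linear classifier whose expected error under $P$ is at most $h/2+\varepsilon$.
\end{corollary}

\begin{remark}
To obtain a deterministic classifier, choose the intercept with the fewest errors on the whole training set. It makes at most $|G|h/2+n-|G|$ errors, so its error on $G$ is at most $h/2+\rho$. Moreover, Theorem~\ref{theo:upper} does not depend on $p$, so it also applies to kernel SVMs.
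\end{remark}

\section{Lower bounds}\label{sec:lower}

Both lower bounds realize the mixture of easy and hard points from \S\ref{sec:interpretation}. Given $\varepsilon>0$, fix rational numbers $\mu\in(0,1)$ and $A>1$ such that
\begin{equation}\label{eq:parameters}
\mu>h-\varepsilon,\qquad1-\mu+\mu A<K,\qquad\mu/A<\rho.
\end{equation}
To see that they exist, let $A_0=1+(K-1)/h$. Then $1-h+hA_0=K$, and $h/A_0=h^2/(h+K-1)\le\rho$ by \eqref{eq:h}. Replacing $h$ by any $\mu<h$ turns both relations into strict inequalities, which persist for $A$ near $A_0$.

\subsection{Linear classifiers}

\begin{theorem}\label{theo:hard}
Let $K>1$, $\rho>0$ and $\varepsilon>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns a linear classifier satisfying
\[
\E\,\err_G(\bm w,b)\le h/2-\varepsilon
\]
for all rational data and all clean sets $G$. No restriction is placed on the norm of $\bm w$ or on $b$.
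\end{theorem}

Given a finite set $V$, we write a vector $\bm c\in(\R^L)^V$ as a list of blocks $\bm{c_v}\in\R^L$. We say that $\bm c$ is \emph{$\delta$-peaked} if $\|\bm{c_v}\|_\infty>\delta\|\bm{c_v}\|_2$ for at least $\delta|V|$ indices $v$. The next lemma is a scale-invariant version of the argument in \cite{grsw,bri}, and we prove it in Appendix~\ref{sec:subspace}.

\begin{lemma}\label{lem:subspace}
For every $\delta\in(0,1)$ there is an $L$ such that, given a rational subspace $\mathcal H\subseteq(\R^L)^V$, it is NP-hard to distinguish between the following cases.

\noindent$\bullet$ \emph{Yes:} $\mathcal H$ contains a vector $\bm{c^*}$ all of whose blocks are standard basis vectors.

\noindent$\bullet$ \emph{No:} $\mathcal H$ contains no $\delta$-peaked vector.
\end{lemma}

The reduction cannot evaluate $\err_G$, because it does not know $G$. It instead extracts a peaked vector from any accurate classifier.

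\begin{proof}[Proof of Theorem~\ref{theo:hard}]
We may assume that $\varepsilon\le h/2$. Choose a rational $\delta>0$ with $\delta/2+3\delta\sqrt A\le\varepsilon/4$, and note that $\delta<1/2$. Let $\mathcal H$ be an instance from Lemma~\ref{lem:subspace}, and let $\bm\Pi$ be the orthogonal projection onto $\mathcal H$. This matrix is rational and computable in polynomial time. By \eqref{eq:parameters}, we can find positive rationals $s$ and $r$ with
\begin{equation}\label{eq:scales}
(1-\mu)s^2\le1,\qquad\mu Ar^2\le|V|,\qquad\frac1{s^2}+\frac{|V|}{r^2}\le K.
\end{equation}

\noindent$\bullet$ \emph{The data.} We define weighted vectors in $\R\times(\R^L)^V$. The easy vector $\bm a=(s,\bm0)$ has weight $1-\mu$. The hard vectors have total weight $\mu(1+1/A)$, distributed according to the law of
\[
\bm a=\big(0,\;r\bm\Pi(\bm{e_v}\otimes\bm\xi)\big).
\]
Here $v$ is uniform on $V$, the coordinates of $\bm\xi\in\R^L$ are independent copies of \eqref{eq:xi}, and $\bm{e_v}\otimes\bm\xi$ equals $\bm\xi$ in block $v$ and zero elsewhere. The weight of each $\bm a$ is split equally between the labeled points $(\bm a,1)$ and $(-\bm a,-1)$. Since $L$, $A$ and $\mu$ are constants, replacing weights by multiplicities gives a dataset with $O(|V|)$ points.

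\noindent$\bullet$ \emph{The clean set.} Suppose that we are in the Yes case, and let $j(v)$ be the position of the nonzero entry of $\bm{c^*_v}$. Let $G$ consist of the easy points and the hard points with $\xi_{j(v)}=1$. Then $G$ has weight $1$ and its complement has weight $\mu/A<\rho$, so \eqref{eq:cleanCount} holds. Conditionally on $v$ and on $\xi_{j(v)}=1$, the matrix $\E\bm{\xi\xi^\top}$ is diagonal, with one entry equal to $1$ and the others equal to $A$. The second-moment matrix of $G$ is therefore block diagonal, with one block equal to $(1-\mu)s^2$ and the other at most $(\mu Ar^2/|V|)\bm\Pi$. By \eqref{eq:scales}, condition \eqref{eq:cleanMoment} holds. Finally, let $\bm{w^*}=(1/s,\bm{c^*}/r)$. Then $\|\bm{w^*}\|_2^2\le K$. Since $\bm{\Pi c^*}=\bm{c^*}$, we have $\bm{a^\top w^*}=\xi_{j(v)}$ for hard vectors, and hence $\bm{a^\top w^*}=1$ throughout $G$. Thus $G$ is clean.

\noindent$\bullet$ \emph{Accurate classifiers are peaked.} Given a classifier $(\bm w,b)$ with $\bm w=(w_0,\bm u)$, let $\bm c=r\bm{\Pi u}\in\mathcal H$. We claim that, in the Yes case,
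\begin{equation}\label{eq:flat}
\bm c\text{ is not $\delta$-peaked}\quad\Longrightarrow\quad\err_G(\bm w,b)\ge h/2-3\varepsilon/4.
\end{equation}
Fix $v$ with $\|\bm{c_v}\|_\infty\le\delta\|\bm{c_v}\|_2$, and let $X=\bm{c_v^\top\xi}$, conditioned on $\xi_{j(v)}=1$. The misclassification rate on the clean hard points with index $v$ is
\[
e_v=\tfrac12\Pr[X<-b]+\tfrac12\Pr[X\le b].
\]
This expression equals $1/2$ if $X$ is identically zero or is a centered Gaussian. So suppose that $\bm{c_v}\ne\bm0$, and let $\bm{c'}$ be $\bm{c_v}$ with coordinate $j(v)$ deleted. Then $\|\bm{c'}\|_2\ge\|\bm{c_v}\|_2/2$, so $\|\bm{c_v}\|_\infty\le2\delta\|\bm{c'}\|_2$.

The Berry--Esseen theorem states that the distribution function of a sum of independent centered variables $Y_j$, with total variance $\sigma^2$, is uniformly within $\sum_j\E|Y_j|^3/\sigma^3$ of that of $\mathcal N(0,\sigma^2)$. We apply it to $\sum_{j\ne j(v)}c_v(j)\xi_j$. Here $\sigma^2=A\|\bm{c'}\|_2^2$ and $\E|\xi|^3\le A^2$, so the bound is at most $2\delta\sqrt A$. The variable $X$ is this sum plus a constant of absolute value at most $2\delta\sigma$. Such a shift changes the Gaussian distribution function by at most $\delta$. Hence $e_v\ge1/2-3\delta\sqrt A$.

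If $\bm c$ is not $\delta$-peaked, this bound applies to at least a fraction $1-\delta$ of the indices. Therefore
\[
\err_G(\bm w,b)\ge\mu(1-\delta)\big(\tfrac12-3\delta\sqrt A\big)\ge\mu/2-\varepsilon/4,
\]
and \eqref{eq:flat} follows from $\mu>h-\varepsilon$.

\noindent$\bullet$ \emph{The decision rule.} Suppose that an algorithm as in the statement exists. Run it on the data, and accept if it returns, within its time bound, a classifier whose vector $\bm c$ is $\delta$-peaked. In the No case we never accept, because $\bm c\in\mathcal H$. In the Yes case, if $\alpha$ is the probability of acceptance, then \eqref{eq:flat} gives
\[
h/2-\varepsilon\ge(1-\alpha)(h/2-3\varepsilon/4)\ge h/2-3\varepsilon/4-\alpha.
\]
Thus $\alpha\ge\varepsilon/4$, and $O(1/\varepsilon)$ repetitions show that $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\subsection{Arbitrary classifiers}

For nonlinear classifiers we measure the error out of sample and use the statistical query model \cite{kearns}. The data follow a mixture $Q=(1-\eta)P+\eta R$, where $P$ is admissible, $R$ is arbitrary and $\eta/(1-\eta)\le\rho$. The algorithm adaptively submits functions $f:\R^p\times\{-1,1\}\to[-1,1]$, and receives $\E_Qf$ up to an adversarial error of at most $\tau$. This tolerance corresponds to about $\tau^{-2}$ samples.

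\begin{theorem}\label{theo:sq}
Let $K>1$, $\rho>0$, $\varepsilon>0$ and $\beta\in(0,1/3)$, and let $p$ be sufficiently large. No algorithm that makes at most $\exp(p^\beta)$ queries of tolerance $\tau=p^{-1+3\beta}$ can guarantee an expected error of at most $h/2-\varepsilon$ under $P$, even if it may return an arbitrary randomized classifier.
\end{theorem}
\begin{proof}
\noindent$\bullet$ \emph{A law with three Gaussian moments.} By \eqref{eq:parameters} we can fix $t\in(0,1/\sqrt A)$ with $1-\mu+\mu/t^2\le K$. We construct a compactly supported law $B$ on $\R$, with bounded density, whose first three moments are $0,1,0$ and for which $\pi:=B([t,1])$ satisfies $\mu(1-\pi)/\pi\le\rho$.

Start from $\xi/\sqrt A$, whose third moment is negative, and add independent noise that is uniform on $[-\theta,\theta]$. Mix the result with the uniform law on $[M,M+1]$, giving the latter a weight $\lambda\in[0,M^{-5/2}]$. For large $M$, the third central moment is negative at $\lambda=0$ and positive at $\lambda=M^{-5/2}$. Choose $\lambda$ so that it vanishes, and standardize to obtain $B$. As $\theta\to0$ and $M\to\infty$, the mean and variance of the mixture tend to $0$ and $1$, so $B$ converges weakly to the law of $\xi/\sqrt A$. Hence $(1-\pi)/\pi\to1/A$, and $\mu/A<\rho$ gives the last requirement.

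\noindent$\bullet$ \emph{The distributions.} Let $L=p-1$. For a unit vector $\bm v\in\R^L$, let $\bm\zeta\in\R^L$ have law $B$ in direction $\bm v$, and be an independent standard Gaussian in the orthogonal complement. Define $Q_{\bm v}$ as the law of $(y\bm a,y)$, where $y$ is a uniform sign and, independently,
\[
\bm a=\big(1/\sqrt{1-\mu},\;\bm0\big)\qquad\text{or}\qquad\bm a=\big(0,\;\bm\zeta/\sqrt\mu\big),
\]
with probabilities proportional to $1-\mu$ and $\mu/\pi$. The outliers are the hard points with $\bm{v^\top\zeta}\notin[t,1]$, and there are $\mu(1-\pi)/\pi\le\rho$ of them per clean point. Under the clean law $P_{\bm v}$, hard points have probability $\mu$ and the second-moment matrix is at most $\bm I$. The vector $\bm{w^*}=(\sqrt{1-\mu},\sqrt\mu\,\bm v/t)$ shows that $P_{\bm v}$ is admissible. Let $Q_0$ be defined like $Q_{\bm v}$, but with $\bm\zeta$ standard Gaussian.

\noindent$\bullet$ \emph{Each function detects few directions.} We use the counting argument of \cite{fgrvx,dks}. Let $\nu=L^{-1/2+\beta}$. Two independent uniform unit vectors satisfy $|\bm{v^\top v'}|>\nu$ with probability at most $2\exp(-L\nu^2/2)$. By the union bound, there is a set $\mathcal V$ of $\lfloor\exp(L^{2\beta}/4)\rfloor$ unit vectors whose pairwise inner products are at most $\nu$ in absolute value.

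Below, norms and inner products of functions refer to the standard Gaussian measure. Let $g:\R\to\R$ be square integrable and orthogonal to all polynomials of degree less than $j$, and put $g_{\bm v}(\bm\zeta)=g(\bm{v^\top\zeta})$. In terms of the Hermite coefficients of $g$, we have $\langle g_{\bm v},g_{\bm{v'}}\rangle=\sum_{l\ge j}\hat g_l^2(\bm{v^\top v'})^l$. For distinct members of $\mathcal V$, this is at most $\nu^j\|g\|^2$ in absolute value. It follows that every $f:\R^L\to[-1,1]$ satisfies
\begin{equation}\label{eq:count}
\big|\big\{\bm v\in\mathcal V:|\langle f,g_{\bm v}\rangle|>\sqrt{2\nu^j}\,\|g\|\big\}\big|\le\nu^{-j}.
\end{equation}
Indeed, if this set has $N\ge1$ elements, then summing over it with suitable signs gives $2N^2\nu^j\|g\|^2<\|\sum\pm g_{\bm v}\|^2\le(N+N^2\nu^j)\|g\|^2$.

\noindent$\bullet$ \emph{The queries.} Under $Q_{\bm v}$, let the oracle answer $\E_{Q_0}f$ whenever this is within the tolerance, and $\E_{Q_{\bm v}}f$ otherwise. Fix the random choices of the algorithm, and consider the run in which all answers are expectations under $Q_0$. Let $1+g$ be the density of $B$ with respect to $\mathcal N(0,1)$. The function $g$ is bounded, does not depend on $p$, and is orthogonal to polynomials of degree less than $4$. For each query $f$ we have $|\E_{Q_{\bm v}}f-\E_{Q_0}f|\le|\langle\tilde f,g_{\bm v}\rangle|$, where $\tilde f(\bm\zeta)$ is the average of $f(y\bm a,y)$ over $y$ at the hard vector $\bm a$. For large $p$ we have $\sqrt2\,\nu^2\|g\|\le\tau$. By \eqref{eq:count} with $j=4$, the run under $Q_{\bm v}$ coincides with the fixed run for all but $\exp(p^\beta)\nu^{-4}=o(|\mathcal V|)$ vectors $\bm v$.

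\noindent$\bullet$ \emph{The output.} Let $F(\bm x)$ be the probability that the classifier returned by the fixed run predicts $1$ at $\bm x$. Its error at a hard vector, averaged over the label, is $e(\bm\zeta)=(1-F(\bm a)+F(-\bm a))/2$. By symmetry, $e$ has Gaussian mean $1/2$. Now let $1+g$ be the density, with respect to $\mathcal N(0,1)$, of $B$ conditioned on $[t,1]$. The error under $P_{\bm v}$ is at least $\mu(1/2+\langle e,g_{\bm v}\rangle)$. By \eqref{eq:count} with $j=1$, this is $\mu/2-o(1)$ for all but $o(|\mathcal V|)$ vectors $\bm v$.

These estimates are uniform over the random choices of the algorithm. Averaging, we find some $\bm v\in\mathcal V$ for which the expected error is at least $\mu/2-o(1)>h/2-\varepsilon$.
\end{proof}

\section{Conclusions}
Under a margin condition and a second-moment bound on the clean data, we determined the exact error that polynomial-time linear classification can guarantee against arbitrary outliers. The conic constraints of \cite{cgh}, combined with one matrix inequality and used in a min-max problem, suffice to attain it. The remaining gap to the 0-1 loss is therefore a limitation of efficient computation and not of the relaxation. Our lower bounds do not cover nonlinear classifiers trained on an arbitrarily large polynomial number of samples, and whether these can beat $h/2$ remains open.

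\appendix

\section{Peaked vectors in a subspace}\label{sec:subspace}

An instance of Smooth Label Cover consists of a regular graph $(V,E)$ and, for each edge $e$ and each endpoint $v$ of $e$, a map $\pi_{ev}:[L]\to[L']$. A labeling $j:V\to[L]$ satisfies the edge $e=(u,v)$ if $\pi_{eu}(j(u))=\pi_{ev}(j(v))$. We use the following result of \cite{grsw}, as stated in \cite[Theorem~2.1]{bri}.

\begin{theorem}[\cite{grsw}]\label{theo:labelcover}
For all $\alpha,\gamma>0$ there are integers $L$ and $L'$, and an integer $t$ depending only on $\alpha$, such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies less than a fraction $\alpha$ of the edges. Moreover, the instances have the following properties.
\begin{enumerate}
\item For every $v$ and all distinct $j,j'\in[L]$, at most a fraction $\gamma$ of the edges $e$ incident to $v$ have $\pi_{ev}(j)=\pi_{ev}(j')$.
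\item Every preimage $\pi_{ev}^{-1}(l)$ has at most $t$ elements.
\item Every $U\subseteq V$ spans at least a fraction $(|U|/|V|)^2/2$ of the edges.
\end{enumerate}
\end{theorem}

We need the third property only for sets $U$ of density at least $\delta$.

\begin{proof}[Proof of Lemma~\ref{lem:subspace}]
Set $\alpha=\delta^6/64$, which determines $t$, and then $\gamma=\delta^6/(1024t^4)$. Given an instance from Theorem~\ref{theo:labelcover}, define $\mathcal H$ by the equations
\begin{equation}\label{eq:fold}
\sum_{j\in\pi_{eu}^{-1}(l)}c_u(j)=\sum_{j\in\pi_{ev}^{-1}(l)}c_v(j)\qquad\forall e=(u,v)\in E,\;l\in[L'].
\end{equation}
If a labeling satisfies all edges, then the corresponding standard basis vectors satisfy \eqref{eq:fold}, and we are in the Yes case. It remains to show that a $\delta$-peaked vector $\bm c\in\mathcal H$ yields a labeling that satisfies at least a fraction $\alpha$ of the edges.

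Let $U$ be the set of vertices with $\|\bm{c_v}\|_\infty>\delta\|\bm{c_v}\|_2$. For $v\in U$, define
\[
J_v=\Big\{j:|c_v(j)|\ge\frac\delta2\|\bm{c_v}\|_2\Big\},\qquad
J'_v=\Big\{j:|c_v(j)|\ge\frac\delta{4t}\|\bm{c_v}\|_2\Big\}.
\]
Since $\bm{c_v}\ne\bm0$, we have $1\le|J_v|\le4/\delta^2$ and $|J'_v|\le16t^2/\delta^2$. Call an edge $e$ \emph{good} if, for both of its endpoints $v$, we have $v\in U$ and $\pi_{ev}$ is injective on $J'_v$. At least a fraction $\delta^2/2$ of the edges lie inside $U$. By the first property and a union bound over pairs of labels and over endpoints, injectivity fails for at most a fraction $\gamma(16t^2/\delta^2)^2=\delta^2/4$ of all edges. Hence at least a fraction $\delta^2/4$ of the edges are good.

Let $e=(u,v)$ be good, with its endpoints ordered so that $\|\bm{c_u}\|_2\ge\|\bm{c_v}\|_2$. Choose $j\in J_u$ with $|c_u(j)|>\delta\|\bm{c_u}\|_2$, and let $l=\pi_{eu}(j)$. The other elements of $\pi_{eu}^{-1}(l)$ lie outside $J'_u$, and there are fewer than $t$ of them. Thus both sides of \eqref{eq:fold} have absolute value at least
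\[
\tfrac34\delta\|\bm{c_u}\|_2\ge\tfrac34\delta\|\bm{c_v}\|_2.
\]
On the right-hand side, the indices outside $J'_v$ contribute at most $\frac14\delta\|\bm{c_v}\|_2$ in absolute value, and at most one index lies in $J'_v$. That index must therefore exist and belong to $J_v$. So some pair of labels in $J_u\times J_v$ satisfies $e$.

Label each $v\in U$ with an independent uniform element of $J_v$, and label the other vertices arbitrarily. Each good edge is satisfied with probability at least $\delta^4/16$. The expected fraction of satisfied edges is therefore at least $\delta^6/64=\alpha$.
\end{proof}

\section{Out-of-sample error}\label{sec:sample}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Fix a small $\theta>0$, and let $G$ consist of the points drawn from $P$ that satisfy $\|\bm{x_i}\|_2^2\le p/\theta$. If $C$ is large enough in terms of $\theta$, then the following three events hold together with probability at least $1-\theta$.

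First, $|G|\ge(1-2\theta)N$. Indeed, $\E_P\|\bm x\|_2^2\le p$, so each point is excluded with probability at most $\theta$.

Second, $\sum_{i\in G}\bm{x_ix_i^\top}\preceq(1+\theta)N\bm I$. This is a sum of $N$ independent positive semidefinite matrices, each of norm at most $p/\theta$ and with mean at most $\bm I$. The matrix Chernoff inequality \cite{tropp} bounds the probability of failure by $p\exp(-\theta^3N/(3p))$.

Third, every linear classifier has error under $P$ at most $\theta$ above its error on the $N$ original points. This follows from uniform convergence \cite{vc}, since these classifiers have VC dimension $p+1$.

On these events, after the features are multiplied by $\sqrt{(1-2\theta)/(1+\theta)}$, the set $G$ is clean for the parameters
\[
K'=\frac{1+\theta}{1-2\theta}K,\qquad\rho'=\frac{\rho+2\theta}{1-2\theta},
\]
whichever points the adversary adds. Proposition~\ref{prop:time} and \eqref{eq:round} give a classifier with expected error at most $h(K',\rho')/2+\theta$ on $G$. Its error under $P$ is larger by at most $3\theta$. Accounting for the probability that one of the events fails, the expected error is at most $h(K',\rho')/2+5\theta$. Since $h$ is continuous, this is at most $h(K,\rho)/2+\varepsilon$ when $\theta$ is small enough.
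\end{proof}

\end{document}
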